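# A short proof of the characterization of the discriminant space for elliptical mixtures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an observation $X\in\mathbf R^d$ comes from one of $q$ populations whose distributions are elliptical with a common density generator $h$. One would like to replace $X$ by a smaller statistic without losing information about the population. For Gaussian mixtures the natural statistic is the projection $X_H$ onto a subspace $H$, the *discriminant space* (DS); see Rudzkis and Radavičius (1999).

Radavičius (2001) gave two theorems for standardized elliptical mixtures. By the first, when $h$ is continuous, a non-trivial DS of this linear kind occurs only in the Gaussian case. (The support of $h$ has to be unbounded, a condition implicit in that paper.) The second is the main result and concerns the statistic $(X_H,|X-X_H|)$. If this statistic is minimal sufficient, then $H$ lies in an explicit subspace $H_0$, and $H=H_0$ when $h$ is eventually strictly decreasing. Both proofs are given in outline. The first goes through positivity of $h$, two periodicity arguments, a scaling argument and a functional equation. For the equality $H=H_0$ the reader is referred back to those arguments.

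The closest other work we know is that of Bura and Forzani (2015), who treat a common scatter matrix. They too find that non-trivial linear sufficient reductions are special to the normal law, and that a nonlinear component is needed otherwise.

This note gives short, complete proofs of both theorems, independent of each other. The equality $H=H_0$ takes two steps. Comparing the densities at two mirror-image points shows that certain within-class regression functions have a common sign. Since the coordinates of $X$ are uncorrelated, these functions must then vanish. No periodicity, scaling or functional equation is involved. The first theorem is obtained from one identity for the mean residual life function of $h$.

## 2. Definition of the discriminant space

Let $\nu\in\{1,\dots,q\}$ be the label of the population and let $p_i=\mathbf P\{\nu=i\}>0$. Write $f_i$ for the density of $X$ given $\nu=i$, and $f=\sum_i p_if_i$. Throughout, $X$ is square integrable and standardized:
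$$\mathbf EX=0,\qquad \mathbf EXX^T=I_d .$$
The posterior probabilities $\pi_i=p_if_i/f$ are defined wherever $f>0$.

DEFINITION 1. A Borel mapping $T$ on $\mathbf R^d$ is *sufficient* if the posterior probabilities are functions of $T$, that is, if there are Borel functions $g_i$ such that, for almost all $x$,
$$p_if_i(x)=g_i(T(x))\,f(x),\qquad i=1,\dots,q. \tag{1}$$

Radavičius (2001) imposes the condition at every $x$. Our proofs cover both conventions: when (1) is a hypothesis we use it only almost everywhere, and when it is a conclusion we obtain it everywhere.

For a subspace $L$, let $x_L$ be the orthogonal projection of $x$ onto $L$.

DEFINITION 2 (Rudzkis and Radavičius (1999)). A *linear DS* is a subspace $H$ of least dimension for which $x\mapsto x_H$ is sufficient. It is *non-trivial* if $H\ne\{0\}$ and $H\neq\mathbf R^d$.

DEFINITION 3 (cf. Radavičius (2001)). Call a subspace $L$ *admissible* if
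$$T_L(x)=(x_L,\,|x-x_L|)$$
is sufficient. An admissible subspace $H$ is the *DS* if $T_H$ is minimal, that is, a function of $T_L$ for every admissible $L$.

Equivalently, the DS is an admissible subspace contained in all the others. Indeed, if $H\subset L$, then $T_L$ determines $T_H$ by Pythagoras' theorem. Conversely, suppose that $T_L$ determines $T_H$ and let $u\in L^\perp$. Then $T_L(u)=T_L(-u)$ gives $u_H=0$, so $H\subset L$.

This is the minimality used in the proof of Theorem 2 in Radavičius (2001), and it parallels the central subspace of Cook (1998). The definition in the former paper is worded in terms of least dimension. Remark 2 below deals with that reading.

## 3. Characterization of the DS

From now on
$$f_i(x)=\det(R_i)^{-1/2}\,h(Q_i(x)),\qquad Q_i(x)=(x-M_i)^TR_i^{-1}(x-M_i),$$
where $h\colon[0,\infty)\to[0,\infty)$ and the matrices $R_i$ are symmetric and positive definite.

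Like Radavičius (2001), we examine the densities along parallel lines. Fix a unit vector $u$ and write $x=z+tu$ with $z\in u^\perp$, $t\in\mathbf R$. Completing the square gives
$$Q_i(z+tu)=a_i\,(t-r_i(z))^2+b_i(z), \tag{2}$$
where
$$a_i=u^TR_i^{-1}u>0,\qquad r_i(z)=-a_i^{-1}\,u^TR_i^{-1}(z-M_i). \tag{3}$$
The polynomial $b_i(z)=\min_tQ_i(z+tu)$ is non-negative and vanishes at the projection of $M_i$ onto $u^\perp$. By (2), the function $t\mapsto f_i(z+tu)$ is symmetric about $r_i(z)$. This is the familiar linearity of regression for elliptical laws (Kelker (1970)).

**Theorem 1** (cf. Radavičius (2001)). *Let $h$ be continuous with unbounded support. If $X$ has a non-trivial linear DS, then all the densities $f_i$ are Gaussian.*

*Proof.* Let $H$ be a non-trivial linear DS. Then $d\ge2$, and the $Q_i$ are not all equal, since otherwise $H=\{0\}$. Say $Q_1\ne Q_2$. Finiteness of the second moments gives $\int_0^\infty v^{d/2}h(v)\,dv<\infty$. Hence
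$$G(v)=\int_v^\infty h(w)\,dw,\qquad K(v)=\int_v^\infty G(w)\,dw,\qquad m(v)=\frac{K(v)}{G(v)}$$
are finite, positive and continuous on $[0,\infty)$. It suffices to show that the mean residual life function $m$ is constant. Then, as in the classical characterization of the exponential law, $K'=-K/m$ yields $h(v)=K''(v)=Ce^{-v/m}$.

Take a unit vector $u\in H^\perp$. Since $(z+tu)_H=z_H$, (1) shows that for almost every $z$ the non-zero functions $t\mapsto f_i(z+tu)$, $i=1,2$, are proportional. Their barycentres $r_1(z)$ and $r_2(z)$ therefore agree, so $r_1\equiv r_2$. For such $z$, (2) gives
$$h(a_1s+b_1(z))=c(z)\,h(a_2s+b_2(z)),\qquad s\ge0,$$
with $c(z)>0$. Integrate this over $[s,\infty)$, integrate once more, and divide the second result by the first:
$$\frac{m(a_1s+b_1(z))}{a_1}=\frac{m(a_2s+b_2(z))}{a_2},\qquad s\ge0. \tag{4}$$
By continuity, (4) holds for all $z\in u^\perp$.

The polynomial $\delta=b_2-b_1$ is non-negative at the zero of $b_1$ and non-positive at the zero of $b_2$, so it vanishes at some point. At that point, (4) with $s=0$ gives $a_1=a_2$. Since $Q_1\ne Q_2$, it follows that $\delta$ is not identically zero, and so it is not constant. Now (4) says that
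$$m(v)=m(v+\delta(z))\qquad\text{whenever } b_1(z)<v .$$
For $v>0$ the set of these $z$ contains a ball, which $\delta$ maps onto a non-degenerate interval. So every value of $m$ on $(0,\infty)$ is taken at a rational point. A continuous function on an interval with countably many values is constant. ∎

REMARK 1. Radavičius (2001) uses $\pi_i(x)=p_if_i(x)/f(x)$ at every $x$. This presupposes $f>0$ and hence unbounded support of $h$. The condition cannot be dropped. Take $d=q=2$, $p_1=p_2=1/2$,
$$h(v)=\tfrac1{3\pi}\max(1-v/6,\,0),\qquad M_1=-M_2=(\sqrt{0.9},\,0)^T,\qquad R_1=R_2=\operatorname{diag}(0.1,\,1).$$
This mixture is standardized and its components are not Gaussian, yet the sign of the first coordinate determines $\nu$.

We turn to the main result. Let $U$ be the set of vectors $u\in\mathbf R^d$ such that, for every $i$,
$$u^TM_i=0\quad\text{and}\quad \alpha_iR_iu=u\ \text{ for some }\alpha_i>0,$$
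and put $H_0=U^\perp$. Continuity of $h$ is no longer assumed.

**Theorem 2** (cf. Radavičius (2001)).

(a) *Every subspace $L$ with $L^\perp\subset U$ is admissible. If $H$ is the DS, then $H\subset H_0$.*

(b) *Let $h$ be strictly decreasing on some half-line $[t_0,\infty)$. Then every admissible subspace $L$ satisfies $L^\perp\subset U$. If $H$ is the DS, then $H=H_0$.*

*Proof.* (a) This direct half follows Radavičius (2001). Let $L^\perp\subset U$. Every non-zero vector of $L^\perp$ is an eigenvector of $R_i^{-1}$, so $R_i^{-1}$ acts on $L^\perp$ as a scalar $\alpha_i$. Also $M_i\in L$. Hence
$$Q_i(x)=Q_i(x_L)+\alpha_i|x-x_L|^2 .$$
Thus each $f_i$ is a function of $T_L$, and $L$ is admissible. In particular, the DS lies in $u^\perp$ for every $u\in U$, and so in $H_0$.

(b) Let $L$ be admissible and let $u\in L^\perp$ be a unit vector.

*Step 1: for almost every $z\in u^\perp$, the numbers $r_1(z),\dots,r_q(z)$ have the same sign.* The mirror images $x_\pm=z\pm tu$ satisfy $T_L(x_+)=T_L(x_-)$. By Fubini's theorem, for almost every $z$ we can choose $t>0$ so that (1) holds at both points and $Q_i(x_\pm)\ge t_0$ for all $i$. Subtracting, we get
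$$p_i\,[f_i(x_+)-f_i(x_-)]=g_i(T_L(x_+))\,[f(x_+)-f(x_-)]. \tag{5}$$
Being non-negative and strictly decreasing on $[t_0,\infty)$, the function $h$ is positive there. So $g_i(T_L(x_+))>0$ by (1), and the sign of the right side of (5) does not depend on $i$. The left side has the sign of $r_i(z)$, because $h$ is strictly decreasing on $[t_0,\infty)$ and, by (2),
$$Q_i(x_-)-Q_i(x_+)=4a_it\,r_i(z).$$

*Step 2: all the $r_j$ vanish.* Write $X=Z+\tau u$ with $Z\in u^\perp$. By the symmetry in (2), $\mathbf E(\tau\mid Z,\nu)=r_\nu(Z)$. Since $X$ is standardized, $\tau$ is orthogonal to every affine function of $Z$. Therefore, for each $j$,
$$0=\mathbf E[\tau\, r_j(Z)]=\mathbf E[r_\nu(Z)\,r_j(Z)]\ \ge\ p_j\,\mathbf E[r_j(Z)^2\mid\nu=j],$$
where the inequality holds because $r_\nu(Z)r_j(Z)\ge0$ almost surely, by Step 1. Given $\nu=j$, the vector $Z$ has a density on $u^\perp$. Hence the affine function $r_j$ is identically zero.

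By (3), this means that $R_j^{-1}u$ is orthogonal both to $u^\perp$ and to $M_j$. Thus $R_j^{-1}u=a_ju$ and $u^TM_j=0$ for all $j$, that is, $u\in U$. We have proved that $L^\perp\subset U$, and consequently $H_0\subset L$. Taking $L=H$ and using (a), we obtain $H=H_0$. ∎

REMARK 2. Under the assumption of (b), the theorem lists all admissible subspaces. It therefore also describes what happens when minimality is understood as least dimension: the admissible subspaces of least dimension are the orthogonal complements of the subspaces of greatest dimension contained in $U$.

If $U$ is a subspace, the DS exists and equals $H_0$ under either reading. If $U$ is not a subspace, then $H_0$ is not admissible. In that case there is no DS in the sense of Definition 3, and even the inclusion $H\subset H_0$ fails under the least-dimension reading. For example, let $d=q=2$, $p_1=p_2=1/2$,
$$M_1=M_2=0,\qquad R_1=\operatorname{diag}(3/2,\,1/2),\qquad R_2=\operatorname{diag}(1/2,\,3/2),$$
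and let $h$ be any strictly decreasing generator for which the $R_i$ are the covariance matrices. Then $U$ is the union of the coordinate axes and $H_0=\{0\}$, while the admissible subspaces of least dimension are the two axes. So minimality has to be read as in Definition 3 for the formula $H=H_0$ to hold in general.

## Trumpas eliptinių mišinių diskriminantinės erdvės charakterizacijos įrodymas

Pateiktas trumpas M. Radavičiaus teoremos įrodymas: jei standartizuoto eliptinių skirstinių mišinio diskriminantinė erdvė egzistuoja, o tankio generatorius nuo tam tikro taško griežtai mažėja, tai ši erdvė išreiškiama komponenčių vidurkiais ir kovariacijų matricomis.
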